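# The Least Possible Price of Local Differential Privacy in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** For unstructured bandits, $\epsilon$-local differential privacy (LDP) multiplies the number of users needed to reach a given average regret by about $\epsilon^{-2}$. This paper asks whether every bandit problem must pay that price, and shows that the answer is no. For average regret $\alpha$ and polynomially many arms, the least possible price is $\max\{1/\epsilon,\sqrt{\alpha}/\epsilon^2\}$ up to logarithmic factors. The lower bound holds for general reward models and adaptively chosen mechanisms. It is attained by a structured Gaussian bandit with one fixed Sigmoid–Bernoulli curator. We also construct bandits whose minimax regret, over a long range of horizons $S$, is $\Theta(\sqrt S)$ without privacy and only $\Theta(\sqrt{S/\epsilon})$ with it.

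## 1 Introduction

### 1.1 Background and motivation

In a multi-armed bandit, an agent repeatedly chooses an arm and learns from its reward. When rewards record treatment outcomes or purchases, users may insist on randomizing them first. The agent then needs more users to provide the same service, and a system designer wants to know how many more.

Ren, Zhou, Liu, and Shroff [1] answered this question for unrelated arms. They identified a factor of order $\epsilon^{-2}$ as the cost of privacy. Their answer agrees with a familiar principle: an $\epsilon$-private mechanism contracts KL-divergence by $O(\epsilon^2)$, so $T$ private samples should be worth at most $O(\epsilon^2T)$ ordinary ones [4].

In applications, arms are related, and a bad arm may be worth pulling for what it reveals about the others. The contraction principle does not by itself compare optimal regrets in such problems. We determine how small the cost of privacy can be over all structures. The answer depends on the target regret as well as on $\epsilon$.

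### 1.2 Problem formulation

**Bandit model.** There are $n\ge2$ arms. An *instance* $\theta$ gives each arm $a\in[n]$ a reward distribution $\nu_{\theta,a}$ on $\mathbb R$ with mean $\mu_a(\theta)$. Rewards are independent across pulls. We assume that the gaps $\Delta_a(\theta):=\max_b\mu_b(\theta)-\mu_a(\theta)$ lie in $[0,1]$.

A *model* is a known set of instances whose distributions have densities with respect to one $\sigma$-finite measure. This last condition is automatic for finite models.

**Regret minimization.** Let $A^t$ be the $t$-th pulled arm. The regret at horizon $T$ is $\mathbb E_\theta\sum_{t\le T}\Delta_{A^t}(\theta)$. Policies may be randomized and may know the horizon.

**Local differential privacy.** Throughout, $0<\epsilon\le1$. A Markov kernel $M$ from $\mathbb R$ to $\mathbb R$ is $\epsilon$-DP if $M(E\mid r)\le e^\epsilon M(E\mid r')$ for all rewards $r,r'$ and all Borel sets $E$.

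**Definition 1 (LDP policy).** In each round, an $\epsilon$-LDP policy uses the past responses to choose an arm and an $\epsilon$-DP kernel, called the curator. It observes only the curator's response to the reward.

This includes the fixed curators of [1]. For a given model, $R_\epsilon(T)$ is the minimax regret of $\epsilon$-LDP policies, and $R_\infty(T)$ is that of policies that see the rewards.

**Definition 2 (Price of privacy).** For $\alpha\in(0,1]$, let
$$T_\epsilon(\alpha):=\min\{T\ge\epsilon^{-2}:R_\epsilon(T)\le\alpha T\},\qquad T_\infty(\alpha):=\min\{S\ge1:R_\infty(S)\le\alpha S\}.$$
When $T_\epsilon(\alpha)$ is finite, set $\mathrm{Price}(\epsilon,\alpha):=T_\epsilon(\alpha)/T_\infty(2\alpha)$.

We ignore horizons below $\epsilon^{-2}$, the order of time needed to learn one private bit. The factor 2 provides slack in the target regret. For unstructured Bernoulli bandits and small $\alpha$, the price is $\epsilon^{-2}$ up to logarithmic factors [1, 3]. Below, $c,C,C_1,\dots$ are positive universal constants, and logarithms are natural.

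### 1.3 Related work

LDP bandits were studied in [2, 3, 1], and LDP best-arm identification in [5]. These works treat unstructured arms. Chen and Rakhlin [6] treat general models through decision-estimation coefficients. Their upper and lower bounds are separated by a complexity term, such as the logarithm of the number of instances. This term can be polynomial in $n$, as it is in our examples.

The closest work is in query complexity, where reading a bit with advantage $\gamma$ is charged $\gamma^2$. Gavinsky, Lee, Santha, and Sanyal [7] observed that many weak readings cheaply produce a string correlated with the input. Ben-David and Blais [8] used that string as an address in an exponentially large table. They conjectured that weak readings save at most a factor $O(\log n)$ for Boolean functions of $n$ bits, and Pednekar and Podder [9] recently proved this.

In [9], all bits have the same cost. Lemma 2 below, restricted to constant costs, is a statistical counterpart of that theorem, and we claim no novelty for that case. Regret assigns costs that are unequal and unknown to the agent. We show that weak readings then give a *polynomial* saving with polynomially many arms, and we find its exact order up to logarithms.

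Our construction starts from the idea in [7, 8] and hides its states behind random labels, as in [13]. The lower bound uses entropy-regularized dynamic programming [10], a martingale energy argument [11], and the blanket decomposition of a private kernel [12].

### 1.4 Main results

Put
$$\Psi(\epsilon,\alpha):=\max\Big\{\frac1\epsilon,\ \frac{\sqrt\alpha}{\epsilon^2}\Big\}.$$

- Every model has price $\Omega(\Psi/\log n)$ (Theorem 1).
- For every $\epsilon$ and every $\alpha\le1/32$, some Gaussian model with $\mathrm{poly}(1/(\epsilon\alpha))$ arms has price $O(\Psi\log^2(1/(\epsilon\alpha)))$ (Theorem 5). Thus the $\epsilon^{-2}$ lower bound holds for constant $\alpha$, up to $\log n$, and fails polynomially for small $\alpha$.
- In the square-root regime, privacy can multiply regret by $\Theta(\epsilon^{-1/2})$ instead of $\epsilon^{-1}$ (Corollary 6).

## 2 Lower bound

We convert an arbitrary private policy into a non-private policy for a shorter horizon. All proofs are in the supplementary material.

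**Theorem 1 (Lower bound).** *Fix a model, $T\ge\epsilon^{-2}$, and $\alpha,\rho>0$. Suppose an $\epsilon$-LDP policy satisfies, on every instance,*
$$\mathbb E\sum_{t\le T}\Delta_{A^t}\le\alpha T,\qquad \mathbb E\sum_{t\le T}\Delta_{A^t}^2\le\rho^2T.$$
*Then, for every horizon $S$,*
$$R_\infty(S)\le\alpha S+\min\{\epsilon\alpha T,\ C\rho\,\epsilon^2T\log n\}.\tag{1}$$
*One may always take $\rho=\sqrt\alpha$. Consequently,*
$$\mathrm{Price}(\epsilon,\alpha)\ge c\max\Big\{\frac1\epsilon,\ \frac{\sqrt\alpha}{\epsilon^2\log n}\Big\}.$$

**Remark.** i) Inequality (1) transfers any non-private minimax lower bound, however it was proved. ii) If $\rho=O(\alpha)$, it gives the factor $\epsilon^{-2}/\log n$. A policy can do substantially better only if its gaps are very uneven.

The main tool is the following lemma. Its costs may depend on the unknown instance, and they appear squared on the private side.

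**Lemma 2 (Removing the curators).** *Draw $\theta$ from a finitely supported prior. Let $\ell_b(\theta)\in\mathbb R$ be losses and $\kappa_a(\theta)\ge3\log(2n)$ be costs, for $a,b\in[n]$. Suppose an $\epsilon$-LDP policy makes $T$ pulls and outputs $\hat b\in[n]$. Then some non-private policy makes an almost surely finite sequence of pulls $a_1,\dots,a_N$ and outputs $b\in[n]$, with*
$$\mathbb E\Big[\ell_b(\theta)+\frac12\sum_{j\le N}\kappa_{a_j}(\theta)\Big]\le\mathbb E\Big[\ell_{\hat b}(\theta)+750\epsilon^2\sum_{t\le T}\kappa_{A^t}(\theta)^2\Big]+\log(2n).$$

## 3 Algorithms and upper bounds

### 3.1 A bandit with a key and a lock

The best arm will be hidden behind a lock. The lock opens for any string sufficiently correlated with a $k$-bit key. Reading the key incurs large regret, while operating the lock incurs little.

For intuition, ignore logarithms and let $k\le\epsilon^{-2}$. A private agent needs $\epsilon^{-2}$ pulls to learn one key bit. By spreading these pulls over all $k$ bits, it instead obtains inner product $\sqrt k$ with the key. A non-private agent cannot divide a pull, so it needs $\sqrt k$ key pulls for the same result. Average regret $\alpha$ allows $k\approx1/\alpha$ steps in the lock, which explains the factor $\sqrt\alpha$.

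**Parameters.** Choose integers $T\ge10$ and $1\le k\le T$, an odd integer $1\le d\le\epsilon^{-2}$, and reals $0<8\sigma\le g\le1/4$. Set $\tau:=\epsilon k\sqrt d/32$. We call the parameters *admissible* if
$$\tau^2\ge16k\log T.$$
Let $H:=10T^2$, and let $w$ be the least integer with $W:=2^w-1\ge400T^4$.

**Instances.** The lock has layers $0,\dots,k$. For $i\ge1$, the states of layer $i$ are the pairs $(p,h)\in\{-i,\dots,i\}\times[H]$, where $p$ is a running score and $h$ is a tag. Layer 0 has the single state $(0,1)$, with label $\lambda_0(0,1)=1$. An instance consists of:

- a key $z\in\{\pm1\}^k$ and a winner $u\in[W]$;
- for each $i\in[k]$, an injective labeling $\lambda_i$ of layer $i$ by elements of $[W]$;
- for each $i\in[k]$, each state $(p,h)$ of layer $i-1$, and each $b\in\{\pm1\}$, a tag $f_i(p,h,b)\in[H]$.

These data define a table. For $i\in[k]$, $v\in[W]$, and $b\in\{\pm1\}$,
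$$\mathsf{Tab}(i,v,b):=\lambda_i\big(p+bz_i,\ f_i(p,h,b)\big)\quad\text{if }v=\lambda_{i-1}(p,h),$$
$$\mathsf{Tab}(k+1,v):=u\quad\text{if }v=\lambda_k(p,h)\text{ and }p\ge\tau.$$
All other entries are 0. Following a string $y$ through the table from label 1 therefore returns $u$ exactly when $\langle y,z\rangle\ge\tau$. The tags prevent the agent from noticing that two paths have equal scores.

**Arms.** There are $k$ key arms, $W$ prize arms, and $w$ table arms for each entry, one per binary digit. Hence $n=O(T^5\log T)$.

| Arm | Type | Mean | Gap |
|---|---|---|---|
| Prize arm $u$ | best | $\frac12+4\sigma+g$ | $0$ |
| Other prize arm, table digit 1, or key bit $+1$ | high | $\frac12+4\sigma$ | $g$ |
| Table digit 0 | low | $\frac12-4\sigma$ | in $[g,2g]$ |
| Key bit $-1$ | low | $0$ | in $[\frac12,1]$ |

Each reward is its mean plus independent noise from one fixed centered distribution of variance at most $\sigma^2$, for example $\mathcal N(0,\sigma^2)$. The *lock model* is the finite set of all these instances.

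### 3.2 The curator and the agent

We use the curator CTB-S of [1], applied to $(r-\frac12)/\sigma$ and with outputs written as signs. Its output probabilities lie between $1/(1+e^\epsilon)$ and $e^\epsilon/(1+e^\epsilon)$, so it is $\epsilon$-DP.

> **Curator 1: Rescaled CTB-S.** On receiving $r$, return a random sign with mean $\tanh(\epsilon/2)\tanh\big((r-\frac12)/(2\sigma)\big)$.

> **Agent 1: LDP-Unlock.**
> 1. Pull each key arm $i$ exactly $d$ times, and let $y_i$ be the majority response.
> 2. To read a table entry, pull each of its arms $d':=\lceil256\epsilon^{-2}\log T\rceil$ times and take majorities. If the result is 0, use 1 instead.
> 3. Set $v\gets1$. For $i=1,\dots,k$, replace $v$ by the reading of $\mathsf{Tab}(i,v,y_i)$.
> 4. Read $\mathsf{Tab}(k+1,v)$, and pull that prize arm in all remaining rounds.

**Lemma 3.** *In an admissible lock model, the regret of LDP-Unlock at every horizon $S\le T$ is at most*
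$$kd+C_1gk\epsilon^{-2}\log^2T+1.$$

**Lemma 4.** *In an admissible lock model, $R_\infty(S)\ge\frac12\min\{gS,\tau/16\}$ for every $S\le T$.*

### 3.3 Regret guarantees

**Theorem 5 (Matching upper bound).** *Let $0<\alpha\le1/32$ and $T\ge10$ satisfy $\epsilon^2\alpha T\ge C\log^3T$. There is a lock model with $\sigma=\alpha$ and $O(T^5\log T)$ arms in which LDP-Unlock has regret at most $\alpha T$ at horizon $T$, while*
$$R_\infty(S)\ge\min\Big\{4\alpha S,\ \frac{c\,\alpha T}{\Psi(\epsilon,\alpha)\log^2T}\Big\}\quad\text{for all }S\le T.$$
*In this model, $\mathrm{Price}(\epsilon,\alpha)=O(\Psi(\epsilon,\alpha)\log^2T)$.*

**Corollary 6.** *For every $\epsilon$ and $T\ge10$, there is a model with $O(T^5\log T)$ arms and Gaussian noise of variance $1/(64T)$ such that*
$$R_\infty(S)=\Theta(\sqrt S),\qquad R_\epsilon(S)=\Theta\big(\sqrt{S/\epsilon}\big)$$
*whenever $C\epsilon^{-5}\log^4T\le S\le\epsilon T$. The implied constants are universal, and one fixed curator suffices.*

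**Remark.** i) Taking $T$ to be a large multiple of $(\epsilon^2\alpha)^{-2}$ in Theorem 5 gives the claim in Section 1.4. ii) The squared cost in Lemma 2 cannot be replaced by the cost times a power of $\log n$. The proof of Theorem 1 would then contradict Theorem 5. iii) The models depend on $T$, so there is no conflict with lower bounds for a fixed instance as $T\to\infty$.

iv) Rewards in $\{0,\frac12,1\}$ also suffice. Make the best arm Bernoulli$(\frac12+g)$, the high arms Bernoulli$(\frac12)$, the low table arms constantly $\frac12$, and the low key arms constantly 0. Let the response have mean $\tanh(\epsilon/2)$ if $r=1$ and $-\frac13\tanh(\epsilon/2)$ otherwise. The gap bounds and inequality (9) below still hold, so Lemmas 3 and 4 are unchanged.

## 4 Conclusion

Up to logarithmic factors, the least price of local privacy for regret minimization with polynomially many arms is $\max\{1/\epsilon,\sqrt\alpha/\epsilon^2\}$. The models that attain it are specially constructed, and they use either small additive noise or three reward values. Whether a price polynomially below $\epsilon^{-2}$ is possible with polynomially many Bernoulli arms remains open, as do the exact logarithmic factors.

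# Supplementary material

## A Proofs

### A.1 Proof of Theorem 1

Let $\hat b$ be the arm that the private policy pulls in a uniformly random round. Then $\mathbb E\Delta_{\hat b}\le\alpha$. Both non-private policies below explore and then commit to their output, and both are cut off after $S$ pulls. Their regret is at most the regret of the full exploration plus $S$ times the expected gap of the output.

**First bound.** An $\epsilon$-DP kernel satisfies $M(\cdot\mid r)\ge e^{-\epsilon}M(\cdot\mid0)$. Hence
$$M(\cdot\mid r)=e^{-\epsilon}M(\cdot\mid0)+(1-e^{-\epsilon})M'(\cdot\mid r)$$
for some kernel $M'$. We can therefore simulate each private round exactly while pulling its arm only when an independent coin of probability $1-e^{-\epsilon}\le\epsilon$ comes up. Committing to $\hat b$ gives regret at most $\epsilon\alpha T+\alpha S$.

**Reduction to priors.** The quantity $R_\infty(S)$ is the supremum of the optimal Bayes regret over finitely supported priors. To see this, represent a policy by the products $q_t(a_{1:t}\mid r_{1:t-1})$ of its action probabilities. Policies correspond to nonnegative families with $q_0=1$ and $\sum_{a_t}q_t=q_{t-1}$.

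These families form a convex, weak* compact subset of a product of $L^\infty$ spaces over the dominating measure. The regret on each instance is affine and weak* continuous. The minimax theorem [14] now applies: minimum and supremum may be exchanged for a bi-affine function on two convex sets if the minimizing set is compact and the function is continuous on it.

**Second bound.** Fix a finitely supported prior. Apply Lemma 2 with $\Lambda:=3\log(2n)$ and
$$\kappa_a=\Lambda\Big(1+\frac{\Delta_a}{\rho}\Big),\qquad \ell_b=\frac{\Lambda S}{2\rho}\Delta_b.$$
Since $(1+x)^2\le2+2x^2$, we have $\mathbb E\sum_t\kappa_{A^t}^2\le4\Lambda^2T$. Multiplying the conclusion of the lemma by $2\rho/\Lambda$ gives
$$\mathbb E\Big[S\Delta_b+\sum_{j\le N}\Delta_{a_j}\Big]\le\alpha S+\rho\,(6000\Lambda\epsilon^2T+1).$$
As $\epsilon^2T\ge1$, this proves (1).

**The price.** Gaps are at most one, so $\rho=\sqrt\alpha$ is allowed. Take $T=T_\epsilon(\alpha)$, using policies with average regret $\alpha'\downarrow\alpha$ if the minimax value is not attained. By (1), $R_\infty(S)\le2\alpha S$ for
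$$S=\big\lceil T\min\{\epsilon,\ C\epsilon^2\alpha^{-1/2}\log n\}\big\rceil.$$
The number inside the ceiling is at least one, so rounding at most doubles it. This completes the proof. ∎

### A.2 Proof of Lemma 2

We construct a potential function of the posterior and show that one private response changes it by only $O(\epsilon^2)$. Let $\Theta$ be the finite support of the prior. For a distribution $\pi$ on $\Theta$, write $\pi[f]$ for the mean of $f$.

**Step 1: The potential.** Consider $2n$ actions: pull an arm $a$ and pay $\kappa_a(\theta)$, or stop with output $b$ and pay $\ell_b(\theta)$. Let $P_aV(\pi)$ be the expected value of $V$ at the posterior after one non-private reward from arm $a$. There is a bounded concave function $V$ such that
$$V=-\log\sum_i e^{-Q_i},\qquad Q_{\text{stop }b}(\pi)=\pi[\ell_b],\qquad Q_{\text{pull }a}(\pi)=\pi[\kappa_a]+P_aV(\pi).\tag{2}$$

To construct it, iterate (2) from $V_0(\pi)=-\log\sum_be^{-\pi[\ell_b]}$. The iterates decrease. Since $ne^{-\pi[\kappa_a]}\le1/2$, induction shows that they stay above $\min\ell-\log(2n)$.

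They are also concave. Indeed, $P_a$ integrates the homogeneous extension of a concave function along linear maps of $\pi$, and $-\log\sum_ie^{-x_i}$ is concave and increasing. The limit solves (2) by dominated convergence. Every $Q_i$ is concave, and $V\le Q_i$.

Let $\xi^\pi$ be the non-private policy that starts from prior $\pi$ and, at posterior $\pi_j$, takes action $i$ with probability
$$p_i(\pi_j):=e^{V(\pi_j)-Q_i(\pi_j)}.$$
Write $\mathcal H_j$ for the history before its action $I_j$. The probabilities $p_i$ are bounded away from zero, so the running time has geometric tails. Thus all sums below have finite moments. Their terms are taken to be zero after stopping.

Suppose $\xi$ is such a policy, built from any prior with the same support as $\pi$. Define
$$J(\xi,\pi):=\sum_\theta\pi(\theta)\,\mathbb E_{\theta,\xi}\Big[\text{total payment}+\sum_j\log\xi(I_j\mid\mathcal H_j)\Big].$$
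This is linear in its second argument, which we allow to be unnormalized. Let $D_\pi(\xi\|\xi')$ be the $\pi$-average of the KL-divergence between the runs of $\xi$ and $\xi'$ on instance $\theta$.

Under prior $\pi$, the quantity $Q_{I_j}(\pi_j)$ is the conditional expectation of the current payment plus the next potential, the latter being zero after stopping. By telescoping, the expected total payment of $\xi$ is $V(\pi)-\mathbb E\sum_j\log p_{I_j}(\pi_j)$. Hence
$$J(\xi,\pi)=V(\pi)+D_\pi(\xi\|\xi^\pi).\tag{3}$$
Each action has conditional entropy at most $\log(2n)$. Taking $\xi=\xi^\pi$ therefore gives
$$\mathbb E_{\xi^\pi}\Big[\ell_b+\frac12\sum_{j\le N}\kappa_{a_j}\Big]\le V(\pi)+\log(2n).\tag{4}$$

**Step 2: The effect of one bit on the policy.** Fix an arm $a$ and a measurable function $\phi:\mathbb R\to[-\frac12,\frac12]$. Put $h(\theta):=\int\phi\,d\nu_{\theta,a}$. Let $B$ be a random sign with $\mathbb E[B\mid\theta]=h(\theta)$, independent of the run given $\theta$.

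Under $\pi$, let $q_\pm\in[\frac14,\frac34]$ be the probabilities of $B=\pm1$, and let $\pi^\pm$ be the corresponding posteriors. A sign with the same conditional distribution as $B$ can be generated from one reward of arm $a$. Concavity and (2) thus imply
$$G(\pi):=V(\pi)-\sum_\pm q_\pm V(\pi^\pm)\le V(\pi)-P_aV(\pi)\le\pi[\kappa_a].\tag{5}$$

Run $\xi^\pi$, which does not see $B$, and define
$$X_j:=\log\frac{p_{I_j}(\pi_j)}{p_{I_j}(\pi_j^B)},\qquad L:=\sum_jX_j.$$
Bayesian updates commute, so $L$ is the log-likelihood ratio of $\xi^\pi$ against $\xi^{\pi^B}$. We claim that
$$\mathbb EL^2\le72\,\pi[\kappa_a^2].\tag{6}$$

Set
$$\delta_j:=\mathbb E[X_j\mid\mathcal H_j,B]\ge0,\qquad\bar\delta_j:=\mathbb E[\delta_j\mid\mathcal H_j],\qquad K_j:=\pi_j[\kappa_a]\ge3.$$
Apply (3) to the policy $\xi^{\pi_j}$ under the two priors $\pi_j^\pm$, and average. Before stopping, this gives
$$\mathbb E\Big[\sum_{i\ge j}\delta_i\,\Big|\,\mathcal H_j\Big]=G(\pi_j)\le K_j.\tag{7}$$
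If we also condition on $B$, the left side is at most $4K_j$.

Let $\Gamma:=\mathbb E\sum_jK_j\bar\delta_j=\mathbb E[\kappa_a(\theta)\sum_j\bar\delta_j]$. For nonnegative numbers, $(\sum_jx_j)^2\le2\sum_jx_j\sum_{i\ge j}x_i$. Therefore
$$\mathbb E\Big(\sum_j\bar\delta_j\Big)^2\le2\Gamma,\qquad\mathbb E\Big(\sum_j\delta_j\Big)^2\le8\Gamma.$$
Cauchy–Schwarz and the first inequality give $\Gamma^2\le2\Gamma\,\pi[\kappa_a^2]$, so $\Gamma\le2\pi[\kappa_a^2]$.

It remains to bound the fluctuations of $X_j$. Fix $\mathcal H_j$ and an action $i$. Put $x_\pm:=\log(p_i(\pi_j)/p_i(\pi_j^\pm))$, and for this calculation take $q_\pm$ under $\pi_j$. Concavity of $Q_i$ gives
$$q_+x_++q_-x_-\le G(\pi_j)\le K_j.$$
The function $F(x):=e^{-x}-1+x$ satisfies $F(x)\ge x^2/2$ for $x\le0$ and $F(x)\ge x^2/(2+x)$ for $x\ge0$. We deduce that
$$\sum_\pm q_\pm x_\pm^2\le10K_j\sum_\pm q_\pm F(x_\pm).$$
If both $x_\pm\le8K_j$, this holds term by term. Otherwise, say $x_+>8K_j$. Then $q_+x_+>2K_j$, so $q_-x_-\le-q_+x_+/2<0$. Hence $q_+x_+^2\le12q_-x_-^2$, and the left side is at most $26q_-F(x_-)$, as required.

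Since $\mathbb E[e^{-X_j}\mid\mathcal H_j,B]=1$, averaging over the action gives $\mathbb E[X_j^2\mid\mathcal H_j]\le10K_j\bar\delta_j$. The variables $X_j-\delta_j$ are martingale differences, so their sum has second moment at most $10\Gamma$. Thus $\mathbb EL^2\le2(10\Gamma+8\Gamma)$, which proves (6).

**Step 3: A small change of prior has a quadratic effect.** Let $0\le s\le\frac12$ and $\tilde\pi:=(1+sh)\pi$. For any policy $\xi$ as in Step 1, we show that
$$J(\xi,\tilde\pi)\ge J(\xi^\pi,\tilde\pi)-148s^2\pi[\kappa_a^2].\tag{8}$$

Draw $\theta$ from $\pi^+$. Let $\mathbb E_+$ and $\mathbb E'_+$ denote expectations when running $\xi^\pi$ and $\xi$, respectively. Regard $L$ as a function of the run, with $B=+1$, and put $D:=D_{\pi^+}(\xi\|\xi^\pi)$. By (3) and $\pi\ge q_+\pi^+$,
$$J(\xi,\pi)-J(\xi^\pi,\pi)\ge q_+D,$$
$$J(\xi,\pi^+)-J(\xi^\pi,\pi^+)=D+\mathbb E'_+L-\mathbb E_+L.$$
Now $\tilde\pi=(1-s)\pi+2sq_+\pi^+$. With $t:=2s\le1$, linearity gives
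$$J(\xi,\tilde\pi)-J(\xi^\pi,\tilde\pi)\ge q_+\big(D+t\,\mathbb E'_+L-t\,\mathbb E_+L\big)\ge-q_+\mathbb E_+F(tL).$$
The last step uses the Donsker–Varadhan inequality $D+t\,\mathbb E'_+L\ge-\log\mathbb E_+e^{-tL}$, followed by $-\log x\ge1-x$.

For $x\ge0$, we have $F(tx)\le t^2x^2/2$. For $x\le0$, the power series gives $F(tx)\le t^2F(x)$. Also, $\mathbb E_+e^{-L}=1$, so (7) yields $q_+\mathbb E_+F(L)=q_+\mathbb E_+L\le\pi[\kappa_a]$. Combining these facts with (6),
$$q_+\mathbb E_+F(tL)\le t^2\big(36\pi[\kappa_a^2]+\pi[\kappa_a]\big)\le148s^2\pi[\kappa_a^2].$$
This proves (8).

**Step 4: One private response.** Let $\pi'$ be the posterior after an $\epsilon$-DP response from arm $a$. We claim that
$$\mathbb EV(\pi')\ge V(\pi)-750\epsilon^2\pi[\kappa_a^2].$$
For $\epsilon>1/5$, this follows from $\mathbb EV(\pi')\ge P_aV(\pi)\ge V(\pi)-\pi[\kappa_a]$.

For $\epsilon\le1/5$, put $s:=2(e^\epsilon-1)\le2.22\epsilon<\frac12$. The kernel $M(\cdot\mid r)$ has a jointly measurable density with respect to $M(\cdot\mid0)$, with values in $[e^{-\epsilon},e^\epsilon]$. Write its value at response $x$ as $1+s\phi_x(r)$, so that $|\phi_x|\le\frac12$.

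The likelihood of $x$ is $1+sh_x(\theta)$, where $h_x(\theta):=\int\phi_x\,d\nu_{\theta,a}$ and $\int h_x(\theta)M(dx\mid0)=0$. By (3),
$$\mathbb EV(\pi')=\int J\big(\xi^{\pi'_x},(1+sh_x)\pi\big)\,M(dx\mid0).$$
Apply (8) inside the integral. The terms linear in $h_x$ integrate to zero, leaving $V(\pi)-148s^2\pi[\kappa_a^2]$. Since $148\cdot2.22^2<750$, the claim follows.

**Step 5: Summation.** Let $\hat\pi_t$ be the posterior given the private policy's random seed and first $t$ responses, and let $\pi$ be the original prior. Applying Step 4 in each round gives
$$V(\pi)\le\mathbb EV(\hat\pi_T)+750\epsilon^2\,\mathbb E\sum_{t\le T}\kappa_{A^t}(\theta)^2.$$
By (2), $V(\hat\pi_T)\le\hat\pi_T[\ell_{\hat b}]$. Together with (4), this completes the proof. ∎

### A.3 Proof of Lemma 3

By Chebyshev's inequality, the noise has absolute value at most $2\sigma$ with probability at least $3/4$. We also have $\tanh(\epsilon/2)\ge0.46\epsilon$ and $\frac34\tanh(1)-\frac14>0.32$. Hence
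$$\mathbb E[\text{response}]\ge\epsilon/8\ \text{ on high arms},\qquad\mathbb E[\text{response}]\le-\epsilon/8\ \text{ on low arms}.\tag{9}$$

Let $\psi(x)$ be the mean of the majority of $d$ independent signs of mean $x$. This function is increasing, and $\psi(0)=0$. For $0\le x\le\epsilon/8$,
$$\psi'(x)=d\binom{d-1}{(d-1)/2}\Big(\frac{1-x^2}{4}\Big)^{(d-1)/2}\ge\sqrt{\frac d2}\Big(1-\frac{dx^2}{2}\Big)\ge\frac{\sqrt d}{2}.$$
The variables $y_iz_i$ are therefore independent with means at least $\epsilon\sqrt d/16=2\tau/k$. Hoeffding's inequality gives
$$\mathbb P\{\langle y,z\rangle<\tau\}\le e^{-\tau^2/(2k)}\le1/T.$$

Each table digit is misread with probability at most $e^{-d'\epsilon^2/128}\le T^{-2}$, and at most $T$ digits are read. The agent thus commits to a wrong prize arm with probability at most $2/T$. This contributes at most $2g\le1$ to the regret.

Key pulls contribute at most $kd$. Table pulls contribute at most $2g(k+1)wd'=O(gk\epsilon^{-2}\log^2T)$. Adding the three terms completes the proof. ∎

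### A.4 Proof of Lemma 4

Draw $z$, $u$, all labelings, and all tags independently and uniformly. We give the agent stronger feedback. A key pull reveals its bit, a table pull reveals its whole entry, and a prize pull reveals whether the arm is $u$. The agent can generate the rewards from these answers, so a lower bound for this *real game* suffices.

Put $m:=\lceil\tau/2\rceil$. Stop the game after $S$ pulls, or earlier once $m$ distinct key arms have been pulled.

**An ideal game.** A label is *issued* in layer $i\in[k]$ once a query to $\mathsf{Tab}(i,\cdot,\cdot)$ has returned it. Label 1 is issued in layer 0. A label is *seen* in layer $i$ if it has been issued there or used as the label in a query with first coordinate $i+1$.

The ideal game uses the same $z$ and $u$ and answers as follows:

- Key queries are answered truthfully, and repeated queries consistently.
- A new query $(i,v,b)$ with $v$ issued in layer $i-1$ returns a uniformly random label not yet seen in layer $i$.
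- Every other table query returns 0, and every prize query returns "no".

In this game, each issued label has a unique path from layer 0. Given the agent's view, $u$ and the unread key bits are independent and uniform.

**Coupling.** Expose the real labelings and tags only as needed. Consider four failures:

1. A query uses an unseen label that belongs to a state of the relevant layer.
2. A new transition from an issued label produces a tag already produced in its target layer.
3. A final entry is queried at an issued label whose path $y$ has $\langle y,z\rangle\ge\tau$.
4. Prize arm $u$ is pulled.

Before any failure, condition on $z$, $u$, and everything exposed. Each $\lambda_i$ is a uniform injection from the unvisited states to the unseen labels. Distinct issued labels belong to distinct states, so each new transition has a fresh uniform tag.

A layer has at most $(2k+1)H\le30T^3$ states and at most $T$ seen labels. Thus a query causes failure 1 with probability at most $30T^3/(W-T)\le1/(10T)$, and failure 2 with probability at most $T/H=1/(10T)$. Each query risks at most one of these two failures, so their total probability is at most $1/10$.

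A transition with an unused tag reaches an unvisited state, whose label is uniform among the unseen labels. Hence, absent a failure, every real answer has the ideal distribution. We couple the two games to agree until the first failure, and bound the remaining events in the ideal game.

**The remaining events.** At any table query, at most $m-1<\tau/2$ key bits have been read. Failure 3 requires the unread bits to contribute at least $\tau/2$ to $\langle y,z\rangle$. By Hoeffding's inequality and admissibility, its total probability is at most
$$Te^{-\tau^2/(8k)}\le1/T\le1/10.$$
Failure 4 has probability at most $T/W\le1/10$.

Newly read key bits are independent uniform signs. Since $\tau\le k$, we have $m\ge\tau^2/(2k)\ge8\log T$. The probability that $m$ bits are read and fewer than $m/4$ are negative is therefore at most $e^{-m/8}\le1/10$.

With probability at least $1/2$, none of these events occurs. In that case, either all $S$ pulls miss the best arm, costing at least $gS$, or at least $m/4$ pulls have gap at least $1/2$, costing at least $\tau/16$. This bounds the Bayes regret from below, and hence the minimax regret. ∎

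### A.5 Proof of Theorem 5

Set $\sigma=\alpha$ and $g=8\alpha$. Let $d$ be the largest odd integer not exceeding $\max\{1,\alpha/\epsilon^2\}$. Then
$$d\le\epsilon^{-2},\qquad\alpha/\epsilon^2\le3d,\qquad\sqrt d/\epsilon\le\Psi.$$
Take $k:=\lfloor\alpha T/(C_2d\log^2T)\rfloor$, where $C_2:=2+48C_1$.

If the constant $C$ in the hypothesis is large enough, the number inside the floor is at least one, and
$$\frac{\tau^2}{k}=\frac{\epsilon^2dk}{1024}\ge\frac{\epsilon^2\alpha T}{2048C_2\log^2T}\ge16\log T.$$
The parameters are therefore admissible. By Lemma 3, the private regret is at most
$$(1+24C_1)kd\log^2T+1\le\alpha T/2+1\le\alpha T.$$

On the other hand,
$$\tau\ge\frac{\epsilon\alpha T}{64C_2\sqrt d\log^2T}\ge\frac{\alpha T}{64C_2\Psi\log^2T},$$
so Lemma 4 gives the stated bound on $R_\infty(S)$.

Consequently, any $S\le T$ with $R_\infty(S)\le2\alpha S$ satisfies $S=\Omega(T/(\Psi\log^2T))$. Since $T_\epsilon(\alpha)\le T$, the bound on the price follows. ∎

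### A.6 Proof of Corollary 6

We may assume that the stated range of horizons is nonempty. Put $\sigma:=1/(8\sqrt T)$ and $A:=2^{14}\epsilon^{-2}\log^2T$. For each integer $j$ with $A\le2^j\le\sqrt T$, take the Gaussian lock model with
$$d=1,\qquad g=2^{-j},\qquad k=\lceil2^j/\epsilon\rceil.$$
Then $k\le T$, $\tau\ge2^j/32$, and $\tau^2/k\ge\epsilon2^j/1024\ge16\log T$, so these parameters are admissible.

Pad the models with high arms so that they have a common arm set. Add $w$ table-type arms that store $j$, and take the union of the models. For fixed $j$, the added arms have known means and gaps at least $g$, so Lemma 4 still applies. Curator 1 is the same for every $j$.

Let $4A^2\le S\le T$. Choosing $j$ with $\sqrt S/2<2^j\le\sqrt S$ in Lemma 4 gives
$$R_\infty(S)\ge c\sqrt S.\tag{10}$$

The private agent first reads $j$. This takes $O(\epsilon^{-2}\log^2T)=O(\sqrt S)$ pulls and fails with probability at most $1/T$. If $4^j\le\epsilon S$, it runs LDP-Unlock, which costs $O(2^j/\epsilon)$ by Lemma 3. Otherwise it always pulls prize arm 1, which costs at most $2^{-j}S$. In both cases,
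$$R_\epsilon(S)=O\big(\sqrt{S/\epsilon}\big).\tag{11}$$

Finally, the first bound in (1) says that $R_\infty(S)\le(S/T'+\epsilon)R_\epsilon(T')$ for $T'\ge\epsilon^{-2}$. For $4A^2/\epsilon\le S\le\epsilon T$, combining this with (10) and (11) gives
$$R_\infty(S)\le2\epsilon R_\epsilon(\lceil S/\epsilon\rceil)=O(\sqrt S),$$
$$R_\epsilon(S)\ge\frac{R_\infty(\lceil\epsilon S\rceil)}{3\epsilon}=\Omega\big(\sqrt{S/\epsilon}\big).$$
This completes the proof. ∎
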